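# A Short Proof of the Optimal Rates for Spherical Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Koo determined the optimal $L^2$ rates for estimating a density on the 2-sphere from randomly rotated observations. In their setting the error law is known, has invertible Fourier coefficients and is smooth or super-smooth, and the density lies in a Sobolev ball of order $s>1$. We give a short, self-contained proof of both rates. The upper bound is a single variance estimate. The lower bound compares the volumes of two Euclidean balls and applies the Cauchy–Schwarz inequality, so neither a packing nor an information inequality is needed. The argument covers $s\ge1$, and one further estimate extends it to all $s>0$.

*AMS subject classifications:* 62G07; 62C20.

*Key words and phrases:* deconvolution; minimax rate; rotational errors; Sobolev spaces; spherical harmonics.

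## 1. INTRODUCTION

When data are contaminated by errors of known law, the accuracy with which their density can be recovered depends on the decay of the Fourier transform of that law. On the line, polynomial decay gives polynomial rates and exponential decay gives logarithmic rates; see Fan (1991).

For directional data the error is a random rotation. This model was proposed by Rooij and Ruymgaart (1991), and Healy *et al.* (1998) analysed a series estimator for it. Kim and Koo (2002, Theorems 3.1 and 3.2) proved that this estimator attains the optimal rates over Sobolev balls of order $s>1$, for smooth and for super-smooth errors. Later work treats sharp super-smooth asymptotics (Kim *et al.*, 2004), compact groups (Koo and Kim, 2008) and adaptation (Kerkyacharian *et al.*, 2011). Our purpose is to prove the two theorems of Kim and Koo by a simpler argument.

Most of their work goes into the lower bound. They build a hypercube of densities, extract a separated subset with a packing lemma, bound the densities from both sides, estimate Kullback–Leibler divergences, and apply Fano's lemma. Packings and Fano's lemma also underlie the related lower bounds of Baldi *et al.* (2009) and Kennerland (2026).

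We instead run an arbitrary estimator on uniformly distributed data. By a comparison of volumes, some small high-frequency perturbation of the uniform density is one that the estimator almost never approaches. By the Cauchy–Schwarz inequality, the estimator still almost never approaches it when it is the true density. The upper bound also becomes shorter, because integrating the variance first removes the need for a Sobolev embedding.

The ingredients have precedents. The estimator, the dyadic band of frequencies and the use of the addition formula are as in Kim and Koo (2002). Duchi and Wainwright (2013) replaced packings by volume ratios within Fano's inequality. Guntuboyina (2011), Venkataramanan and Johnson (2018) and Baraud (2018) replaced Fano's inequality by moment bounds on likelihood ratios over finite families; the second of these papers computes the same second moment as we do, on an interval. The two ideas are combined for general priors by Chen *et al.* (2016), and our averaging and Cauchy–Schwarz steps amount to the case $\alpha=2$ of Esposito (2026, Remark 3.11). We claim no new general inequality. Our contribution is the proof obtained by applying this principle to a whole ball of spherical harmonics. None of the results just cited is assumed.

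Section 2 recalls what we need about spherical harmonics. Section 3 describes the model and states the theorems, and Section 4 gives examples. The proofs are in Section 5.

## 2. SOME PRELIMINARIES

Let $\sigma$ be the uniform probability measure on $S^2$. Functions are real valued, and densities and $L^2$ norms are taken with respect to $\sigma$. We use the classical orthogonal decomposition
$$L^2(S^2)=\bigoplus_{l\ge0}\mathscr E_l$$
into spaces of spherical harmonics (Stein and Weiss, 1971, Chapter IV). Each $\mathscr E_l$ is rotation invariant and has dimension $2l+1$. The sum $\bigoplus_{l<N}\mathscr E_l$ consists of the restrictions to $S^2$ of the polynomials of degree less than $N$. Write $\Pi_l$ for the projection onto $\mathscr E_l$.

Choose an orthonormal basis $\{Y^l_q\}$ of $\mathscr E_l$ and put
$$\zeta_l(\omega)=\sum_qY^l_q(\omega)\,Y^l_q\in\mathscr E_l,$$
so that $h(\omega)=\langle h,\zeta_l(\omega)\rangle$ for $h\in\mathscr E_l$. The function $\sum_qY_q^l(\omega)^2$ does not depend on the basis. It is therefore rotation invariant, and so equals its integral:
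$$\|\zeta_l(\omega)\|_2^2=2l+1. \tag{2.1}$$
Since $\sum_{l<N}(2l+1)=N^2$, the Cauchy–Schwarz inequality gives
$$\|h\|_\infty\le N\|h\|_2\qquad\text{for }h\in\bigoplus_{l<N}\mathscr E_l. \tag{2.2}$$

## 3. DECONVOLUTION DENSITY ESTIMATION

We observe independent copies $Z_1,\dots,Z_n$ of $Z=\varepsilon X$. Here $X\in S^2$ has unknown density $f$, and $\varepsilon\in SO(3)$ is independent of $X$ with known law. By the invariance of $\sigma$, the density of $Z$ is $Kf$, where
$$Kh(\omega)=E\,h(\varepsilon^{-1}\omega).$$
Being an average of rotations, $K$ fixes the constants and commutes with every $\Pi_l$. Let $K_l$ be its restriction to $\mathscr E_l$. *We assume throughout that every $K_l$ is invertible*, as is needed to define the estimator of Kim and Koo.

### 3.1. *Smooth and Super-Smooth Errors*

Call $\varepsilon$ *smooth* if there are $d_0,d_1>0$ and $\beta\ge0$ such that, for all large $l$,
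$$\|K_l^{-1}\|_{\rm op}\le d_0^{-1}l^{\beta},\qquad \|K_l\|_{\rm op}\le d_1l^{-\beta}. \tag{3.1}$$
Call it *super-smooth* if there are $a_0,a_1,\beta>0$ such that, for all large $l$,
$$\|K_l^{-1}\|_{\rm op}\le \exp(a_0l^\beta),\qquad \|K_l\|_{\rm op}\le \exp(-a_1l^\beta). \tag{3.2}$$

The rotational Fourier coefficient $\hat f^l_\varepsilon$ of Kim and Koo is the matrix of $K_l$ in a complex orthonormal basis, so the operator norms agree. Condition (3.1) is theirs. Their super-smooth condition has $d_0^{-1}l^{-\beta_0}e^{l^\beta/\gamma}$ and $d_1l^{\beta_1}e^{-l^\beta/\gamma}$ on the right-hand sides. It implies (3.2) for any $a_0>1/\gamma>a_1>0$.

### 3.2. *Optimal Estimation*

For a cutoff $m\ge1$, the series estimator is
$$f^n=\frac1n\sum_{j=1}^n\xi(Z_j),\qquad \xi(z)=\sum_{l=0}^mK_l^{-1}\zeta_l(z). \tag{3.3}$$
Fix $s>0$ and $M>0$. Let $\mathscr F$ be the set of probability densities $f$ with $\|f\|_{H_s}\le1+M$, where
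$$\|h\|_{H_s}^2=\sum_{l\ge0}(1+l(l+1))^s\,\|\Pi_lh\|_2^2 .$$
Kim and Koo use the area measure $4\pi\sigma$. Passing to $\sigma$ multiplies the norms of densities by $\sqrt{4\pi}$, so their class is $\mathscr F$ with a different $M>0$.

Let $P_f$ denote the law of the sample. As in Stone (1980), $b_n$ is the *optimal rate of convergence*, attained by $f^n$, if
$$\lim_{c\to\infty}\limsup_n\,\sup_{f\in\mathscr F}P_f(\|f^n-f\|_2\ge cb_n)=0 \tag{3.4}$$
and
$$\lim_{c\to0}\liminf_n\,\inf_T\sup_{f\in\mathscr F}P_f(\|T-f\|_2\ge cb_n)=1. \tag{3.5}$$
The infimum is over all estimators, that is, all measurable maps $T:(S^2)^n\to L^2(S^2)$. We write $u_n\ll v_n$ if $u_n/v_n$ is bounded, and $u_n\asymp v_n$ if also $v_n\ll u_n$.

**THEOREM 3.1.** *Let $\varepsilon$ be smooth and $s\ge1$. The optimal rate over $\mathscr F$ is*
$$b_n=n^{-s/(2(s+\beta)+2)},$$
*and $f^n$ attains it whenever $m\asymp n^{1/(2(s+\beta)+2)}$.*

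**THEOREM 3.2.** *Let $\varepsilon$ be super-smooth and $s\ge1$. The optimal rate over $\mathscr F$ is*
$$b_n=(\log n)^{-s/\beta},$$
*and $f^n$ attains it for $m=\lfloor(\lambda\log n)^{1/\beta}\rfloor$ with any fixed $0<\lambda<1/(2a_0)$.*

In both cases the proof gives more than (3.5): the minimax probability there already tends to $1$ for a fixed small $c$.

Kim and Koo state the second cutoff as $m\asymp(\log n)^{1/\beta}$ and leave the constant implicit. Under their condition, Theorem 3.2 allows every $\lambda<\gamma/2$. Some such restriction is unavoidable. For $f=1$ the mean squared error is at least $n^{-1}\|K_m\|_{\rm op}^{-2}$, which diverges if $\lambda>\gamma/2$.

The next statement is an extension, and is not used in the proofs of the theorems.

**PROPOSITION 3.3.** *Theorems 3.1 and 3.2 remain true for $0<s<1$.*

## 4. EXAMPLES OF SMOOTH AND SUPER-SMOOTH DISTRIBUTIONS

In each of the following cases $K_l$ is a multiple of the identity $I$, and $\tau>0$ is a scale parameter.

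| Error | $K_l$ | Type | Optimal rate |
|---|---|---|---|
| None | $I$ | smooth, $\beta=0$ | $n^{-s/(2s+2)}$ |
| Laplace | $(1+\tau l(l+1))^{-1}I$ | smooth, $\beta=2$ | $n^{-s/(2s+6)}$ |
| Gaussian | $e^{-\tau l(l+1)}I$ | super-smooth, $\beta=2$ | $(\log n)^{-s/2}$ |

The first row is Corollary 3.3 of Kim and Koo (2002), which shows that the rate of Hendriks (1990) is optimal on $S^2$.

## 5. PROOFS

We prove one inequality in each direction, valid for both types of error, and then choose $m$.

### 5.1. *Upper Bounds*

**LEMMA 5.1.** *For $s>0$ and $f\in\mathscr F$,*
$$E\|f^n-f\|_2^2\le\frac{(m+1)^2}{n}\max_{l\le m}\|K_l^{-1}\|_{\rm op}^2+(1+M)^2m^{-2s}.$$

*Proof.* We have $E\zeta_l(Z)=\Pi_lKf=K_l\Pi_lf$, so $Ef^n=\sum_{l\le m}\Pi_lf$. The squared bias is therefore
$$\sum_{l>m}\|\Pi_lf\|_2^2\le m^{-2s}\|f\|_{H_s}^2 .$$
By independence, the integrated variance is at most $n^{-1}E\|\xi(Z)\|_2^2$. The summands of $\xi(z)$ are orthogonal, so (2.1) gives, for every $z$,
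$$\|\xi(z)\|_2^2\le\sum_{l\le m}(2l+1)\|K_l^{-1}\|_{\rm op}^2\le(m+1)^2\max_{l\le m}\|K_l^{-1}\|_{\rm op}^2.\qquad∎$$

Take $m$ as in the theorems. The finitely many degrees not covered by (3.1) or (3.2) affect only constants. In the smooth case the first term of the bound is $\ll m^{2\beta+2}/n\asymp m^{-2s}$. In the super-smooth case it is $\ll m^2n^{2a_0\lambda-1}\ll m^{-2s}$, since $2a_0\lambda<1$. In both cases $m^{-s}\asymp b_n$, and Markov's inequality gives (3.4).

### 5.2. *Lower Bounds*

For an integer $m\ge1$, put
$$\rho=\min(1,M)\,(2m)^{-s},\qquad \kappa_m=\max_{m\le l<2m}\|K_l\|_{\rm op}.$$

**LEMMA 5.2.** *Let $s\ge1$ and $0<t<1$. For every estimator $T$ there is an $f\in\mathscr F$ with*
$$P_f(\|T-f\|_2<t\rho)^2\le t^{3m^2}\exp(n\rho^2\kappa_m^2).$$

*Proof.* The space $V=\bigoplus_{m\le l<2m}\mathscr E_l$ has dimension $3m^2$. Let $B=\{h\in V:\|h\|_2\le\rho\}$. By (2.2) and the inequality $1+l(l+1)\le(l+1)^2$, every $h\in B$ satisfies
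$$\int h\,d\sigma=0,\qquad \|h\|_{H_s}\le(2m)^s\rho\le M,\qquad \|h\|_\infty\le2m\rho\le1. \tag{5.1}$$
Hence $1+h\in\mathscr F$.

Let $Q=\sigma^{\otimes n}$, and let $A_h$ be the set of samples $z$ with $\|T(z)-1-h\|_2<t\rho$. For fixed $z$, the $h\in B$ with $z\in A_h$ lie in a ball in $V$ of radius $t\rho$, centred at the projection of $T(z)-1$. They therefore fill at most a fraction $t^{3m^2}$ of the volume of $B$. By Fubini's theorem, the average of $Q(A_h)$ over $h\in B$ is at most $t^{3m^2}$. Fix an $h\in B$ with $Q(A_h)\le t^{3m^2}$, and take $f=1+h$.

The density of $P_f$ with respect to $Q$ is $L(z)=\prod_{j=1}^n(1+Kh(z_j))$. The function $Kh$ lies in $V$, so it has mean zero, and $\|Kh\|_2\le\rho\kappa_m$. By the Cauchy–Schwarz inequality,
$$P_f(A_h)^2\le Q(A_h)\int L^2\,dQ=Q(A_h)\,(1+\|Kh\|_2^2)^n\le t^{3m^2}\exp(n\rho^2\kappa_m^2).\qquad∎$$

Now choose
$$m=\begin{cases}\lceil n^{1/(2(s+\beta)+2)}\rceil&\text{in the smooth case},\\[2pt] \lceil(\log n/(2a_1))^{1/\beta}\rceil&\text{in the super-smooth case}.\end{cases}$$
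Then $\rho\asymp b_n$ and $\rho\le m^{-s}$. For large $n$, condition (3.1) gives $n\rho^2\kappa_m^2\le d_1^2m^2$, while (3.2) gives $n\rho^2\kappa_m^2\le1$. In either case $n\rho^2\kappa_m^2\le Cm^2$ for a constant $C>0$. Lemma 5.2 with $t=e^{-(C+2)/3}$ yields
$$\inf_T\sup_{f\in\mathscr F}P_f(\|T-f\|_2\ge t\rho)\ge1-e^{-m^2}\longrightarrow1 .$$
Since $t\rho\asymp b_n$, this proves (3.5). The proofs of Theorems 3.1 and 3.2 are complete. ∎

### 5.3. *Densities of Low Smoothness*

*Proof of Proposition 3.3.* The assumption $s\ge1$ was used only for the last inequality in (5.1). Let $\pi$ be the uniform probability on $B$, and let $G=\{h\in B:\|h\|_\infty\le1\}$. It suffices to show that $\pi(G)\ge1/2$ for large $m$. We can then average over $G$ in place of $B$, which only doubles the bound in Lemma 5.2.

That random polynomials have small supremum norm is a familiar fact; see Salem and Zygmund (1954) and, on manifolds, Burq and Lebeau (2013). We prove the version we need.

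Fix an integer $k>1/s$ and write $d=3m^2$. For $h\in V$, the power $h^k$ is a polynomial of degree less than $2mk$. Hence (2.2) gives
$$\|h\|_\infty^{2k}\le(2mk)^2\int h^{2k}\,d\sigma. \tag{5.2}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Then $U=g/|g|$ is uniform on the unit sphere and independent of $|g|$. By Jensen's inequality,
$$Eg_1^{2k}=E|g|^{2k}\,EU_1^{2k}\ge d^k\,EU_1^{2k}.$$
By (2.1), $h(\omega)$ is the inner product of $h$ with a vector in $V$ of length $\sqrt d$. Under $\pi$, the direction of $h$ is uniform and its length is at most $\rho$. Thus, for every $\omega$,
$$\int h(\omega)^{2k}\,d\pi(h)\le\rho^{2k}d^k\,EU_1^{2k}\le\rho^{2k}\,Eg_1^{2k}.$$
Combining this with (5.2) and Markov's inequality, we obtain
$$\pi(B\setminus G)\le(2mk)^2\rho^{2k}\,Eg_1^{2k}\ll m^{2-2ks}\longrightarrow0.\qquad∎$$
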